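# Short Proofs for Wasserstein Tube MPC, with a Correction to Exact Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Wasserstein Tube MPC of Aolaritei, Fochesato, Lygeros, and Dörfler. It concerns LTI systems with additive noise in a compact polytope, polyhedral state constraints, and a type-1 Wasserstein ball around an empirical distribution. Its theory consists of three propositions, on propagation, on the convex reformulation of CVaR constraints, and on recursive feasibility. We show that: (1) the reformulation follows from one application of the Lagrange multiplier theorem in finite dimensions, without a minimax theorem or Wasserstein duality; (2) under the original tightening and terminal conditions, recursive feasibility follows from one set inclusion, which handles states and inputs together; and (3) the propagation statement is false as stated, but becomes true when the support of the noise trajectory is enlarged by the kernel of the propagation matrix. The second and third propositions are proved at full strength. The same arguments give a convex, recursively feasible scheme that is exact for the original support.

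## I. Introduction

Tube Model Predictive Control (MPC) plans a nominal trajectory and tightens the constraints to leave room for the noise. With bounded noise, a suitable tightening keeps the problem feasible at all times. This is classical for hard constraints [2] and for probabilistic ones [3].

When the noise is known only through samples, one can guard against every distribution in a Wasserstein ball around the data. The Wasserstein Tube MPC (WT-MPC) of [1] does so with conditional value-at-risk (CVaR) constraints. That paper designates no single main theorem, so we treat all three of its propositions.

The substantial one is the convex reformulation [1, Proposition 2]. Its proof exchanges a supremum over distributions with the infimum that defines CVaR, invokes Wasserstein strong duality, and computes a dual norm through two further duality arguments. It also needs the resulting infimum to be attained. An earlier derivation [7, Sections IV–V] uses a minimax theorem over measures, Wasserstein duality, a second minimax theorem, and linear programming duality.

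The shortest proof of Wasserstein duality that we know is in [8]. It is far more general than what is needed here, but its dual retains a supremum over the support for each sample, which must be dualized again. Closest to our argument are the finite programs in masses and displacements of [6, Theorem 4.4] and the finite reductions of [9], which also avoid semi-infinite duality. Those programs describe worst-case expectations.

In this paper, we add one equation to the program of [6]. It says that the tail has mass $\gamma$, as in the familiar dual representation of CVaR [12]. Every auxiliary variable of [1], including the CVaR threshold, is then a Lagrange multiplier of this one program. In the setting of [1], we show that:

- the reformulation can be read off from the Lagrangian. Attainment is automatic, and no dual norm has to be computed (Proposition 2);
- under the tightening and terminal conditions of [1], the input constraint is the missing zeroth term of the state tightening. One inclusion then verifies all stage constraints (Proposition 3);
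- the ball of [1, Proposition 1] contains the propagated ambiguity set, but can be strictly larger. We identify the set of which it is the exact image (Proposition 1) and give an explicit counterexample (Section IV).

The third point means that [1, Proposition 1] cannot be proved as written. The safety guarantees of [1] need only the inclusion, which holds.

### A. Mathematical Preliminaries and Notation

We write $[i:N]=\{i,\dots,N\}$, $\delta_x$ for a Dirac distribution, and $D^\dagger$ for the pseudoinverse. The Minkowski sum is $\oplus$, and $\mathcal A\ominus\mathcal B=\{x: x\oplus\mathcal B\subseteq\mathcal A\}$.

Let $\widehat{\mathbb P}=\frac1n\sum_i\delta_{\widehat\xi_i}$, with all $\widehat\xi_i$ in a closed set $\Xi$. For a norm $\|\cdot\|$ and $\varepsilon\ge0$, the ball $\mathbb B^{\|\cdot\|}_\varepsilon(\widehat{\mathbb P};\Xi)$ consists of the distributions on $\Xi$ within type-1 Wasserstein distance $\varepsilon$ of $\widehat{\mathbb P}$. Optimal couplings exist [11, Theorem 4.1]. Hence $\mathbb Q$ lies in this ball if and only if there is a random pair $(\xi,\iota)$ with

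$$
\xi\sim\mathbb Q,\qquad \xi\in\Xi,\qquad \iota\text{ uniform on }[1:n],\qquad \mathbb E\|\xi-\widehat\xi_\iota\|\le\varepsilon. \tag{1}
$$

If samples coincide, $\iota$ is drawn uniformly among the matching indices.

For $\gamma\in(0,1)$,

$$
\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(f)=\inf_{\tau\in\mathbb R}\ \tau+\tfrac1\gamma\,\mathbb E_{\mathbb Q}\big[\max\{0,f(x)-\tau\}\big].
$$

Besides (1), the only result we cite in the proofs is the textbook multiplier theorem, stated in Appendix D.

## II. Wasserstein Tube MPC

The system is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t+c_t,
$$

with $x_t\in\mathbb R^d$, a known initial state, and $A_K:=A+BK$ Schur stable.

**Assumption 1.** The noise is i.i.d. with an unknown distribution $\mathbb P$. Its support $\mathcal W=\{w:Fw\le g\}$ is compact and contains the origin. Finitely many i.i.d. samples from $\mathbb P$ are available.

### A. Propagation of Distributional Uncertainty

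Fix $t\ge1$, and stack $w_{t-1},\dots,w_0$ into $\mathbf w\in\mathcal W^t$. If $z$ denotes the noise-free state at time $t$, then

$$
x_t=z+D\mathbf w,\qquad D:=\begin{bmatrix}I&A_K&\cdots&A_K^{t-1}\end{bmatrix}.
$$

The matrix $D$, written $\mathbf D_{t-1}$ in [1], has full row rank. The error $D\mathbf w$ ranges over the polytope

$$
\mathcal E_t:=D\mathcal W^t=\{e:F_te\le g_t\},
$$

and we set $\mathcal E_0:=\{0\}$.

Let $\widehat{\mathbf w}_1,\dots,\widehat{\mathbf w}_n\in\mathcal W^t$ be trajectories whose blocks are taken from the samples. Put $\widehat e_i=D\widehat{\mathbf w}_i$ and $\widehat x_i=z+\widehat e_i$. Write $\widehat{\mathbb P}_{\mathbf w}$ and $\widehat{\mathbb P}_x$ for the empirical distributions of the $\widehat{\mathbf w}_i$ and the $\widehat x_i$.

For a closed set $\Omega\subseteq\mathbb R^{td}$ containing these trajectories, the propagated ambiguity set is

$$
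\mathbb T_t(\Omega):=\Big\{\text{law of }z+D\mathbf w\ :\ \text{law of }\mathbf w\in\mathbb B_\varepsilon^{\|\cdot\|_2}(\widehat{\mathbb P}_{\mathbf w};\Omega)\Big\}.
$$

Proposition 1 of [1] asserts that $\mathbb T_t(\mathcal W^t)$ equals

$$
\mathbb S_t:=\mathbb B_\varepsilon^{\|D^\dagger\cdot\|_2}(\widehat{\mathbb P}_x;\,z\oplus\mathcal E_t).
$$

The correct relation is the following.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) For every $t\ge1$, $\varepsilon\ge0$, and closed set $\Xi\subseteq\mathbb R^d$ containing the $\widehat e_i$,*

$$
\mathbb T_t(\{\mathbf w:D\mathbf w\in\Xi\})=\mathbb B_\varepsilon^{\|D^\dagger\cdot\|_2}(\widehat{\mathbb P}_x;\,z\oplus\Xi).
$$

*In particular,*

$$
\mathbb S_t=\mathbb T_t(\mathcal W^t\oplus\ker D)\supseteq\mathbb T_t(\mathcal W^t). \tag{2}
$$

*(ii) Suppose that $t\ge2$, $A_K$ is invertible, and $\mathbb P$ has a density. Then, for almost every draw of the samples, the inclusion in (2) is strict for all sufficiently small $\varepsilon>0$.*

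*Proof.* See Appendix A. ∎

**Remark 1.** The case $\Xi=\mathbb R^d$ is an instance of [4, Theorem 2] and [5, Theorem 6], where the cost $\|D^\dagger\cdot\|_2$ originates. Those theorems are not in question. The proof in [1] relies on the remark after [4, Theorem 2], which extends the equality to restricted supports, and this extension fails. The cheapest noise perturbation that produces a given state may leave $\mathcal W^t$. For $t=1$ the kernel is trivial, and equality holds throughout (2).

### B. Convex Form of the CVaR Constraints

The state constraint is $f(x)\le0$, where $f(x):=\max_{j\in[1:J]}\,(a_j^\top x+b_j)$. As in [1], define

$$
\alpha_j=\frac{a_j}\gamma,\quad \beta_j(\tau)=\frac{b_j+\gamma\tau-\tau}\gamma\quad(j\le J),\qquad \alpha_{J+1}=0,\quad\beta_{J+1}(\tau)=\tau.
$$

We state the reformulation for a general polyhedral support, since the proof is the same.

**Proposition 2.** *Let $\varepsilon\ge0$ and $\gamma\in(0,1)$. Let $\Omega=\{\mathbf w:H\mathbf w\le h\}$ contain the $\widehat{\mathbf w}_i$, and suppose that $D\Omega$ is bounded. Then*

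$$
\sup_{\mathbb Q\in\mathbb T_t(\Omega)}\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(f)\le0 \tag{3}
$$

*if and only if there exist $\tau,s_i\in\mathbb R$, $\lambda\ge0$, and vectors $\zeta_{ij}\ge0$ such that, for all $i\in[1:n]$ and $j\in[1:J+1]$,*

$$
\lambda\varepsilon n+\textstyle\sum_{i=1}^n s_i\le0, \tag{4a}
$$

$$
\alpha_j^\top\widehat x_i+\beta_j(\tau)+\zeta_{ij}^\top(h-H\widehat{\mathbf w}_i)\le s_i, \tag{4b}
$$

$$
\|H^\top\zeta_{ij}-D^\top\alpha_j\|_2\le\lambda. \tag{4c}
$$

*Proof.* See Appendix B. ∎

Two choices of $\Omega$ are of interest.

- *The constraint of [1].* Take $H=F_tD$ and $h=g_t$. Then $D\Omega=\mathcal E_t$, and $\mathbb T_t(\Omega)=\mathbb S_t$ by Proposition 1(i). In (4b) we have $h-H\widehat{\mathbf w}_i=g_t-F_t\widehat e_i$, and (4c) reads $\|D^\top(F_t^\top\zeta_{ij}-\alpha_j)\|_2\le\lambda$. Since $D^\dagger=D^\top(DD^\top)^{-1}$,
$$
D^\dagger\big((D^\dagger)^\top D^\dagger\big)^{-1}=D^\dagger DD^\top=D^\top .
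$$
Thus (4) is precisely the system of [1, Proposition 2], and that proposition follows in full. We write $\Gamma_t$ for the set of $z$ for which the system is solvable.

- *The exact constraint.* Take $H=\mathrm{diag}(F,\dots,F)$, and let $h$ stack $t$ copies of $g$. Then $\Omega=\mathcal W^t$, and (4) describes the CVaR constraint for the true propagated set. We write $\Gamma_t^{\mathrm{ex}}$ for the corresponding set of $z$. By (2), $\Gamma_t\subseteq\Gamma_t^{\mathrm{ex}}$.

### C. The MPC Problem

Fix a horizon $N\ge1$ and an input constraint set $\mathcal U$. A plan $(c_0,\dots,c_{N-1})$ at the measured state $x$ generates the nominal states $z_0=x$ and $z_{k+1}=A_Kz_k+Bc_k$. It is *feasible at $x$* if

$$
\begin{aligned}
Kz_k+c_k&\in\mathcal U\ominus K\mathcal E_k, && k\in[0:N-1],\\
z_k&\in\mathcal Z_k, && k\in[1:N-1],\\
z_N&\in\mathcal Z_f .
\end{aligned} \tag{5}
$$

WT-MPC minimizes a quadratic cost over the feasible plans and applies $u=Kx+c_0$. The cost plays no role below.

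## III. Recursive Feasibility

For $0\le p\le k$, let

$$
\mathcal R_{p,k}:=\bigoplus_{r=p}^{k-1}A_K^r\mathcal W,\qquad \mathcal R_{k,k}:=\{0\}.
$$

The tightening of [1], modeled on [3], is

$$
\mathcal Z_k:=\bigcap_{p=1}^k\big(\Gamma_p\ominus\mathcal R_{p,k}\big),\qquad k\in[1:N]. \tag{6}
$$

The terminal conditions are also those of [1].

**Assumption 2.** The set $\mathcal Z_f$ satisfies:

(i) $K\mathcal Z_f\subseteq\mathcal U\ominus K\mathcal E_N$;

(ii) $A_K\mathcal Z_f\oplus A_K^N\mathcal W\subseteq\mathcal Z_f$;

(iii) $\mathcal Z_f\subseteq\mathcal Z_N$.

**Proposition 3.** *Define $\mathcal Z_k$ by (6), with arbitrary sets $\Gamma_1,\dots,\Gamma_N\subseteq\mathbb R^d$, and let Assumption 2 hold. If $(c_0,\dots,c_{N-1})$ is feasible at $x$, then $(c_1,\dots,c_{N-1},0)$ is feasible at $A_Kx+Bc_0+w$ for every $w\in\mathcal W$. In particular, WT-MPC is recursively feasible.*

*Proof.* See Appendix C. ∎

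This contains [1, Proposition 3]. The shifted plan is the classical candidate [2], [3], and [1] uses it too. The simplification lies in the verification. The proof in [1] treats the intermediate states, the penultimate state, the intermediate inputs, and the last input separately, using the calculus of Pontryagin differences. Here these four cases are one inclusion.

**Remark 2.** Replacing each $\Gamma_p$ by $\Gamma_p^{\mathrm{ex}}$ can only enlarge the sets $\mathcal Z_k$. Any terminal set admissible in [1] therefore remains admissible. The resulting scheme is recursively feasible and accepts every plan that the original one accepts.

## IV. A Numerical Example

A scalar example refutes [1, Proposition 1] directly. Let $A_K=\frac12$, $\mathcal W=[-1,1]$, $t=2$, $n=1$, and $\widehat{\mathbf w}_1=(0,0)$. Then

$$
D=\begin{bmatrix}1&\tfrac12\end{bmatrix},\qquad \mathcal E_2=\big[-\tfrac32,\tfrac32\big],\qquad \|D^\dagger e\|_2=\tfrac{2}{\sqrt5}|e|.
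$$

### A. The Ambiguity Sets Differ

For $\varepsilon=3/\sqrt5$, the distribution $\delta_{z+3/2}$ lies in $\mathbb S_2$. The only trajectory in $\mathcal W^2$ with $D\mathbf w=\frac32$ is $(1,1)$. Its distance from the sample is $\sqrt2>3/\sqrt5$. Hence $\delta_{z+3/2}\notin\mathbb T_2(\mathcal W^2)$.

### B. The Constraint Sets Differ

Now take $f(x)=x$ and $\varepsilon=3\gamma/\sqrt5$. The set $\mathbb S_2$ contains $(1-\gamma)\delta_z+\gamma\delta_{z+3/2}$. Its CVaR is $z+\frac32$, the largest value that the support allows. So $\Gamma_2=(-\infty,-\frac32]$.

For the exact set, write $\mathbf w=(w_1,w_0)\in\mathcal W^2$ and $\mu=1-\sqrt5/4>0$. By Cauchy–Schwarz,

$$
D\mathbf w=\mu w_1+\tfrac34\big(\tfrac{\sqrt5}3w_1+\tfrac23w_0\big)\le\mu+\tfrac34\|\mathbf w\|_2 .
$$

The choice $\tau=z+\mu$ bounds the CVaR by $z+\mu+\frac{3\varepsilon}{4\gamma}=z+1+\frac1{\sqrt5}$. Moving mass $\gamma$ from the sample to $(1,2/\sqrt5)$ costs $\varepsilon$ and attains this bound. Therefore

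$$
\Gamma_2^{\mathrm{ex}}=\big(-\infty,\,-1-\tfrac1{\sqrt5}\big]\supsetneq\Gamma_2 .
$$

## V. Scope and Future Work

The proof of Proposition 2 uses the empirical center, the polyhedral support, and the piecewise affine constraint. It does not replace the general duality theory of [8], [9]. Closed-loop stability, which [1] leaves to later work, is not addressed here.

## Appendix

### A. Proof of Proposition 1

**Part (i).** Let $(\mathbf w,\iota)$ satisfy (1) for the noise ball, with $D\mathbf w\in\Xi$, and put $x=z+D\mathbf w\in z\oplus\Xi$. Since $D^\dagger D$ is an orthogonal projection,

$$
\|D^\dagger(x-\widehat x_\iota)\|_2=\|D^\dagger D(\mathbf w-\widehat{\mathbf w}_\iota)\|_2\le\|\mathbf w-\widehat{\mathbf w}_\iota\|_2 .
$$

So $(x,\iota)$ satisfies (1) for the state ball.

Conversely, given such a pair $(x,\iota)$, put $\mathbf w=\widehat{\mathbf w}_\iota+D^\dagger(x-\widehat x_\iota)$. Since $DD^\dagger=I$, we get $z+D\mathbf w=x$. Thus $D\mathbf w\in\Xi$, and the two transport costs are equal.

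The choice $\Xi=\mathcal E_t$ gives (2). ∎

**Part (ii).** This part is not used elsewhere. Choose $\eta\in\mathbb R^d$ with $\eta^\top A_K^r(v-v')\ne0$ for all $r\in[0:t-1]$ and all distinct vertices $v,v'$ of $\mathcal W$. As $A_K$ is invertible, this excludes only finitely many hyperplanes. The function $\eta^\top D\mathbf w$ then has a unique maximizer $\bar{\mathbf w}$ on $\mathcal W^t$. Consequently, $\bar{\mathbf w}$ is the only point of $\mathcal W^t$ that produces the state $\bar x:=z+D\bar{\mathbf w}$.

Every vector in the range of $D^\top$ has second block equal to $A_K^\top$ times its first block. So if $\bar{\mathbf w}-\widehat{\mathbf w}_i$ lies in this range, then $\widehat w'-A_K^\top\widehat w$ equals a fixed vector for some samples $\widehat w,\widehat w'$. For two different samples this has probability zero, by independence and the existence of a density. For a repeated sample it also has probability zero, because $I-A_K^\top$ is invertible. There are finitely many pairs, so almost surely no $\bar{\mathbf w}-\widehat{\mathbf w}_i$ lies in the range of $D^\top$.

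Let $i$ minimize $\|\bar{\mathbf w}-\widehat{\mathbf w}_i\|_2$, and call the minimum $R$. Since $D^\dagger D$ projects onto the range of $D^\top$,

$$
R':=\|D^\dagger(\bar x-\widehat x_i)\|_2<R .
$$

For $0<\varepsilon<R/n$, pick $\theta\le1/n$ with $\theta R'\le\varepsilon<\theta R$. Any $\theta$ slightly above $\varepsilon/R$ will do. Moving mass $\theta$ of $\widehat{\mathbb P}_x$ from $\widehat x_i$ to $\bar x$ gives a distribution in $\mathbb S_t$. Any noise distribution on $\mathcal W^t$ that produces it has mass at least $\theta$ at $\bar{\mathbf w}$. Its distance from $\widehat{\mathbb P}_{\mathbf w}$ is therefore at least $\theta R>\varepsilon$. ∎

### B. Proof of Proposition 2

Put $\rho_i=h-H\widehat{\mathbf w}_i\ge0$, $\ell_j(x,\tau)=\alpha_j^\top x+\beta_j(\tau)$, and $\ell=\max_{j\in[1:J+1]}\ell_j$. By the definitions of $\alpha_j$ and $\beta_j$,

$$
\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(f)=\inf_\tau\mathbb E_{\mathbb Q}\,\ell(x,\tau),\qquad \ell_j(x,\tau)=\ell_j(x,0)+\sigma_j\tau,
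$$

where $\sigma_j=1-1/\gamma$ for $j\le J$ and $\sigma_{J+1}=1$.

**Step 1: (4) implies (3).** Represent $\mathbb Q\in\mathbb T_t(\Omega)$ by a pair $(\mathbf w,\iota)$ as in (1). Put $\Delta=\mathbf w-\widehat{\mathbf w}_\iota$ and $x=\widehat x_\iota+D\Delta$. On the event $\iota=i$ we have $H\Delta\le\rho_i$. By (4b), (4c), and Cauchy–Schwarz,

$$
\ell_j(x,\tau)=\ell_j(\widehat x_i,\tau)+\zeta_{ij}^\top H\Delta+(D^\top\alpha_j-H^\top\zeta_{ij})^\top\Delta\le s_i+\lambda\|\Delta\|_2 .
$$

Maximize over $j$ and take expectations. By (4a), $\mathbb E\,\ell(x,\tau)\le\frac1n\sum_is_i+\lambda\varepsilon\le0$.

**Step 2: (3) implies (4) when $\varepsilon>0$.** For masses $\pi_{ij}\ge0$ and vectors $y_{ij}\in\mathbb R^{td}$, consider the linear function

$$
V(\pi,y)=\sum_{i,j}\big(\pi_{ij}\,\ell_j(\widehat x_i,0)+\alpha_j^\top Dy_{ij}\big)
$$

under the constraints

$$
\sum_j\pi_{ij}=\frac1n,\qquad \sum_{i,j}\sigma_j\pi_{ij}=0,\qquad Hy_{ij}\le\pi_{ij}\rho_i,\qquad \sum_{i,j}\|y_{ij}\|_2\le\varepsilon. \tag{7}
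$$

The second equation says that the indices $j\le J$ carry total mass $\gamma$.

We claim that $V\le0$ under (7). If $\pi_{ij}=0$, then $\Omega$ contains the ray from $\widehat{\mathbf w}_i$ in the direction $y_{ij}$. Since $D\Omega$ is bounded, $Dy_{ij}=0$, and the term contributes nothing to $V$.

Now draw $(\iota,\kappa)=(i,j)$ with probability $\pi_{ij}$, and set $\mathbf w=\widehat{\mathbf w}_i+y_{ij}/\pi_{ij}$. By (7), the pair $(\mathbf w,\iota)$ satisfies (1) with support $\Omega$. So the law of $x=z+D\mathbf w$ lies in $\mathbb T_t(\Omega)$. For every $\tau$,

$$
\mathbb E\,\ell(x,\tau)\ge\mathbb E\,\ell_\kappa(x,\tau)=V(\pi,y)+\tau\sum_{i,j}\sigma_j\pi_{ij}=V(\pi,y).
$$

Taking the infimum over $\tau$ and using (3) proves the claim.

Only the last constraint in (7) is not affine. It holds strictly at the feasible point with $y=0$, $\pi_{i1}=\gamma/n$, $\pi_{i,J+1}=(1-\gamma)/n$, and all other masses zero. Lemma 4 therefore supplies multipliers $s_i$, $\tau$, $\zeta_{ij}\ge0$, and $\lambda\ge0$ for the four groups of constraints in (7), in that order. The terms for the constraints $\pi_{ij}\ge0$ are nonnegative when $\pi\ge0$, so we drop them. Collecting the remaining terms gives, for all $\pi\ge0$ and all $y$,

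$$
\begin{aligned}
\Big(\lambda\varepsilon+\frac1n\sum_is_i\Big)
&+\sum_{i,j}\pi_{ij}\Big(\ell_j(\widehat x_i,\tau)+\zeta_{ij}^\top\rho_i-s_i\Big)\\
&+\sum_{i,j}\Big((D^\top\alpha_j-H^\top\zeta_{ij})^\top y_{ij}-\lambda\|y_{ij}\|_2\Big)\le0 .
\end{aligned}
$$

Setting $\pi=0$ and $y=0$ gives (4a). Sending a single $\pi_{ij}$ to infinity gives (4b). Sending a single $y_{ij}$ to infinity along $D^\top\alpha_j-H^\top\zeta_{ij}$ gives (4c), which is trivial if that vector is zero.

**Step 3: (3) implies (4) when $\varepsilon=0$.** The function $\tau\mapsto\frac1n\sum_i\ell(\widehat x_i,\tau)$ is continuous, and it tends to $+\infty$ as $|\tau|\to\infty$ because $\sigma_1<0<\sigma_{J+1}$. Its minimum is nonpositive by (3). Take a minimizer $\tau$, and set $s_i=\ell(\widehat x_i,\tau)$, $\zeta_{ij}=0$, and $\lambda=\max_j\|D^\top\alpha_j\|_2$. These values satisfy (4). ∎

### C. Proof of Proposition 3

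Let $\mathcal G_0(c)=\{\xi:K\xi+c\in\mathcal U\}$, and let $\mathcal G_p(c)=\Gamma_p$ for $p\ge1$. Since $\mathcal E_k=\mathcal R_{0,k}$, the input and state constraints in (5) at stage $k\in[0:N-1]$ together say that

$$
z_k\oplus\mathcal R_{p,k}\subseteq\mathcal G_p(c_k)\qquad\text{for all }p\in[0:k]. \tag{8}
$$

Set $c_N=0$. Since $z_N\in\mathcal Z_f$, Assumption 2(i) and (iii) give (8) for $k=N$ as well.

Put $z_{N+1}=A_Kz_N$. By linearity, the shifted plan started at $z_1+w$ has nominal states $z_k^+=z_{k+1}+A_K^kw$ for $k\in[0:N]$. For $0\le p\le k\le N-1$, we have $\mathcal R_{p,k+1}=\mathcal R_{p,k}\oplus A_K^k\mathcal W$, and therefore

$$
z_k^+\oplus\mathcal R_{p,k}\subseteq z_{k+1}\oplus\mathcal R_{p,k+1}\subseteq\mathcal G_p(c_{k+1}).
$$

This is (8) for the shifted plan. Finally, $z_N^+=A_Kz_N+A_K^Nw\in\mathcal Z_f$ by Assumption 2(ii). ∎

### D. Technical Background

The following is the Lagrange multiplier theorem under Slater's condition, in the special case that we use.

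**Lemma 4** ([10, Theorem 28.2]). *On $\mathbb R^q$, let $V$ be an affine function, let $E$ and $G$ be affine vector-valued maps, and let $\varphi$ be a real-valued convex function. Suppose that some point satisfies $E=0$, $G\ge0$, and $\varphi<0$. Suppose also that $V\le0$ wherever $E=0$, $G\ge0$, and $\varphi\le0$. Then there exist a vector $\nu$, a vector $\mu\ge0$, and a scalar $\lambda\ge0$ such that*

$$
V+\nu^\top E+\mu^\top G-\lambda\varphi\le0\qquad\text{on }\mathbb R^q .
$$
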